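# Sharp overlap asymptotics and the critical line of the quadratic replica coupling in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Sherrington–Kirkpatrick model with Gaussian couplings and no external field. Guerra and Toninelli controlled two replicas with a quadratic coupling of strength $\lambda$ in the triangle $\beta^2+\lambda<1$. We ask what the overlap does on the line $\beta^2+\lambda=1$, where their bound diverges. Our tool is a formula for the probability that two uncoupled replicas of a typical sample have overlap exactly $q$. It involves only partition functions of the same sample, at inverse temperatures $\beta$ and $\beta(1\pm q)$. It is exact up to a factor $1+o(1)$ whenever $\beta(1+|q|)\le1-N^{-1/3+\delta}$, for any fixed $\delta>0$. On the critical line, the overlap has the law of a critical Curie–Weiss magnetization as long as $1-\beta\gg N^{-1/4}$. For $N^{-1/3+\delta}\le1-\beta=O(N^{-1/4})$ it has instead a sample dependent limit law with compact support, which we determine. At fixed $\beta<1$ we also give the asymptotics of the disorder averaged overlap distribution, sharp for $\beta^2(1+|q|)<1$.

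## 1. Introduction

This paper is about the overlap $q_{12}$ of two replicas of the Sherrington–Kirkpatrick model [21], with Gaussian couplings and zero external field. For $\beta<1$ its typical fluctuations are well understood. They are Gaussian, with variance $1/(N(1-\beta^2))$, and remain so as long as $N(1-\beta)^3\to\infty$; see [1], [5], [13] and [22, Chapter 11]. At $\beta=1$, Du and Huang [7], [8] have found the scale $N^{-1/3}$ and a random limit law. Atypical values of the overlap have been studied at exponential order, by the replica method in [11], [3], and through the variational formula of Panchenko [20].

Guerra and Toninelli [12] probe these atypical values by giving two replicas the additional weight $\exp(\lambda Nq_{12}^2/2)$. Put $t=\beta^2$. They compare the coupled system with a Curie–Weiss ferromagnet at inverse temperature $t+\lambda$, and show that the coupling changes the free energy by $O(1/N)$ in the triangle $t+\lambda<1$. Their question about the model in a field, up to the Almeida–Thouless line, has since been answered [18], [17].

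We ask a different question. Does the pair of replicas really become a critical ferromagnet on the line $t+\lambda=1$? If so, what happens as we move along this line towards its endpoint $t=1$, which is the critical point of the spin glass?

On this line the coupling cancels the Gaussian part of the overlap distribution, so neither a central limit theorem nor an exponential rate can decide the matter. We prove that, for a typical sample, the probability that two uncoupled replicas have overlap $q$ is

$$
(1+o(1))\,\sqrt{1-\beta^2(1-q^2)}\;\,2^{-N}\binom{N}{N\frac{1+q}2}\,\frac{Z_N(\beta(1+q))\,Z_N(\beta(1-q))}{Z_N(\beta)^2},
$$

provided that $\beta(1+|q|)\le1-N^{-1/3+\delta}$ for some $\delta>0$. Here $Z_N$ is the partition function of the same sample. The formula covers local limits, moderate deviations and large deviations, with their random prefactors. It reaches up to

$$q_*=\frac1\beta-1,$$

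the value at which Billoire, Franz and Marinari [3] predicted a transition in the exponential rate.

Our answer is then as follows. On the line $t+\lambda=1$ the overlap is asymptotically a critical Curie–Weiss magnetization, in total variation, as long as $q_*\gg N^{-1/4}$. When $N^{-1/3+\delta}\le q_*=O(N^{-1/4})$, it is confined between $-q_*$ and $q_*$, and its law is not selfaveraging. Thus the coupled model has its own critical window, much wider than the window $N^{-1/3}$ of the uncoupled one. To our knowledge, the formula and this limit law are new.

We use a second moment conditioned on the spectrum of the coupling matrix. This idea is taken from Du and Huang [7], and the corresponding first moment goes back to Comets [4]. In our problem the two replicas may have a macroscopic overlap, so that their entropies on the cube and on the sphere are different. What makes the comparison possible is an entropy inequality for four replicas, which works all the way to $|q|=q_*$. We also need precise asymptotics of spherical integrals of finite rank. For these we use the Gaussian representation found in [15], [8]; see [2], [19] for the spherical model, and [14] for finite rank at exponential order.

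The paper is arranged as follows. Section 2 contains the definitions, and Section 3 the estimates on spherical averages. In Section 4 we prove the formula above. Section 5 applies it to the coupled model at fixed $t$ and $\lambda$, and Section 6 to the critical line. In Section 7 we treat the disorder averaged overlap distribution, which turns out not to see the threshold $q_*$. Section 8 lists what is left open.

## 2. The general structure of the coupled model

Let $J_{ij}$, $1\le i<j\le N$, be independent standard Gaussian variables, and let

$$Z_N(\beta)=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad t=\beta^2 .$$

We write $\omega_J$ for the Boltzmann state and $\Omega_J$ for its product over two replicas. The overlap $q_{12}=\sigma\cdot\sigma'/N$ takes values in $\mathcal Q_N=\{-1,-1+2/N,\dots,1\}$, and its distribution in the sample $J$ is $P_J(q)=\Omega_J(q_{12}=q)$. At $\beta=0$ this is $p_N(q)=2^{-N}\binom N{N(1+q)/2}$, which satisfies

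$$\frac{e^{-NI(q)}}{N+1}\le p_N(q)\le e^{-NI(q)},\qquad I(q)=\int_0^q\operatorname{artanh}x\,dx=\frac{q^2}2+\frac{q^4}{12}+\cdots\tag{1}$$

For $\lambda\ge0$, the coupled model of [12] has partition function and overlap distribution

$$\tilde Z_N=Z_N(\beta)^2\sum_qP_J(q)e^{\lambda Nq^2/2},\qquad \tilde P_J(q)\propto P_J(q)e^{\lambda Nq^2/2}.$$

The corresponding objects for the Curie–Weiss model at inverse temperature $\kappa$ are

$$Z^{CW}_N(\kappa)=\sum_qp_N(q)e^{\kappa Nq^2/2},\qquad P^{CW}_\kappa(q)=\frac{p_N(q)e^{\kappa Nq^2/2}}{Z_N^{CW}(\kappa)} .$$

Parameters may depend on $N$ unless we call them fixed. We write $a_N\simeq a_N'$ if $a_N/a_N'\to1$ in probability. The letters $C,c$ denote positive constants independent of $N$, and inequalities are meant for large $N$.

It is convenient to complete the couplings to a GOE matrix $W$. We put $W_{ij}=W_{ji}=J_{ij}/\sqrt N$, and add independent centered Gaussian diagonal entries of variance $2/N$. For a symmetric matrix $A$ let

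$$e(A)=\exp\Big(\frac N2\operatorname{tr}WA-\frac N4\operatorname{tr}A^2\Big).$$

For any $\Phi\ge0$ we have

$$E\,[e(A)\Phi(W)]=E\,\Phi(W+A),\qquad e(A)e(A')=e(A+A')\,e^{\frac N2\operatorname{tr}AA'}.\tag{2}$$

Define

$$X(\beta)=2^{-N}\sum_\sigma e(\beta\sigma\sigma^T/N)=2^{-N}Z_N(\beta)\,e^{\frac\beta2\operatorname{tr}W-N\beta^2/4}.\tag{3}$$

If $\sigma,\sigma'$ have overlap $q$, the matrix $A=\beta(\sigma\sigma^T+\sigma'\sigma'^T)/N$ has rank at most two, with eigenvalues

$$b(q)=(b_1,b_2)=\big(\beta(1+q),\,\beta(1-q)\big).$$

Let $Y(q)=Y(-q)$ be the uniform average of $e(A)$ over all such pairs. Then

$$P_J(q)=p_N(q)\,e^{tNq^2/2}\,\frac{Y(q)}{X(\beta)^2},\qquad\tilde P_J(q)\propto P^{CW}_{t+\lambda}(q)\,Y(q),\tag{4}$$

$$\tilde Z_N=4^Ne^{Nt/2-\beta\operatorname{tr}W}\,Z_N^{CW}(t+\lambda)\sum_qP^{CW}_{t+\lambda}(q)\,Y(q).\tag{5}$$

So the coupled model is a Curie–Weiss model in the random potential $\log Y$, and our task is to compute $Y$.

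Let $E_0$ be the expectation conditional on the spectrum of $W$. Let $U$ be a Haar distributed $N\times k$ matrix with orthonormal columns, and define the spherical average

$$S_k(\theta_1,\dots,\theta_k)=\int e\big(U\operatorname{diag}(\theta)U^T\big)\,dU .$$

By rotation invariance, $E_0\,e(A)=S_k(\theta)$ whenever $A$ has eigenvalues $\theta_1,\dots,\theta_k,0,\dots,0$. In particular $E_0Y(q)=S_2(b(q))$.

We need one result from random matrix theory. Let $\rho$ be the semicircle law on $[-2,2]$. For $\ell\ge2$, let $\mathcal G(\ell)$ be the set of symmetric matrices whose eigenvalues $\mu_j$ satisfy

$$-\ell\le\mu_j\le2+\ell N^{-2/3},\qquad\sup_x\big|\#\{j:\mu_j\le x\}-N\rho((-\infty,x])\big|\le\ell .$$

By the rigidity theorem of Erdős, Yau and Yin [10], for every $\eta>0$ the probability that $W\notin\mathcal G(N^\eta)$ decays faster than any power of $N$.

From now on $\delta>0$ is fixed. Our theorems become stronger as $\delta$ decreases, so we may assume $\delta<1/12$. We put

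$$K=N^{\delta/100},\qquad L=K^{1/3},\qquad\mathcal G=\{W\in\mathcal G(L)\}.$$

## 3. Spherical averages

In this section $W$ is deterministic. For $0\le\theta<1$ define

$$r_\theta(x)=\frac1{1+\theta^2-\theta x},\qquad R_\theta=r_\theta(W),\qquad\Delta(\theta)=\operatorname{tr}R_\theta-N,$$

$$D(\theta)=e^{-N\theta^2/2}\det(1+\theta^2-\theta W).$$

Since $r_\theta$ is the generating function of the Chebyshev polynomials orthonormal for $\rho$,

$$\int r_\theta\,d\rho=1,\qquad\int r_\theta r_{\theta'}\,d\rho=\frac1{1-\theta\theta'},\qquad(1-\theta'^2)\int r_\theta r_{\theta'}^2\,d\rho=\frac1{(1-\theta\theta')^2}.\tag{6}$$

The third identity follows from the second, because $\partial_\theta(\theta r_\theta)=(1-\theta^2)r_\theta^2$.

Let $W\in\mathcal G(\ell)$ and $(1-\theta)^2\ge2\ell N^{-2/3}$. On $[-\ell,2+\ell N^{-2/3}]$ the function $r_\theta$ is positive, nondecreasing and at most $2(1-\theta)^{-2}$. For a product of a fixed number of such functions, integration by parts against the counting function gives

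$$\Big|\operatorname{tr}\prod_aR_{\theta_a}-N\int\prod_ar_{\theta_a}\,d\rho\Big|\le C\ell\prod_a(1-\theta_a)^{-2}.\tag{7}$$

The variation of $r_\theta$ on the same interval is also at most $C\ell\theta(1-\theta)^{-2}$. Hence $|\Delta(\theta)|\le C\ell^2\theta(1-\theta)^{-2}$. A direct computation gives

$$\frac d{d\theta}\log D(\theta)=-\frac{1-\theta^2}\theta\,\Delta(\theta).\tag{8}$$

Put $\theta_*=1-K^2N^{-1/3}$ and

$$T_k(\theta)=\prod_{a\le c}\sqrt{1-\theta_a\theta_c}\;\prod_aD(\theta_a)^{-1/2}.$$

By (8) and $T_k(0)=1$, for $W\in\mathcal G(K)$ and $\theta\in[0,\theta_*]^k$ we have

$$|\partial_{\theta_a}\log T_k|\le\frac{CK^2}{1-\theta_a},\qquad|\log T_k|\le CK^2\log N.\tag{9}$$

**Lemma 1.** *Fix $k$ and $b_0\ge1$. Uniformly in $W\in\mathcal G(K)$, $\theta\in[0,\theta_*]^k$ and $b\in[0,b_0]^k$,*

$$S_k(\theta)=(1+o(1))\,T_k(\theta),\tag{10}$$

$$\log S_k(b)\le CK^6-cN\sum_a(b_a-1)_+^3.\tag{11}$$

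*Proof.* Let $x_1,\dots,x_k$ be independent centered Gaussian vectors with covariances $R_{\theta_a}/N$, and let $f_\theta$ be the density of their Gram matrix $G$. At $\theta=0$ we have $(x_1,\dots,x_k)=UG^{1/2}$ with $U$ Haar distributed and independent of $G$, and

$$f_0(G)\propto(\det G)^{(N-k-1)/2}e^{-N\operatorname{tr}G/2}.$$

Averaging the ratio of the two Gaussian densities over $U$, we find, at $G=\operatorname{diag}(g_a)$ and with $b_a=\theta_ag_a$,

$$\frac{f_\theta(G)}{f_0(G)}=S_k(b)\prod_aD(\theta_a)^{1/2}e^{N(b_a-\theta_a)^2/4}.\tag{12}$$

We now prove a local limit theorem for $H_{ac}=\sqrt{N(1-\theta_a\theta_c)}\,(G_{ac}-\delta_{ac})$. Put

$$w_{j,ac}=N^{-1}(1-\theta_a\theta_c)\,r_{\theta_a}(\mu_j)\,r_{\theta_c}(\mu_j).$$

We have $1-\theta_a\theta_c\le(1-\theta_a)+(1-\theta_c)$ and $N(1-\theta_a)^3\ge K^6$. Together with (6) and (7), this gives

$$w_{j,ac}\le w:=8K^{-6},\qquad\sum_jw_{j,ac}=1+O(K^{-5}),\qquad EH=O(K^{-2}).$$

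For a symmetric $k\times k$ matrix $M$, let $M_j$ have entries $M_{ac}\sqrt{w_{j,ac}}$. In the eigenbasis of $W$,

$$\operatorname{tr}M(H-EH)=\sum_j\big(z_j^TM_jz_j-\operatorname{tr}M_j\big),$$

with independent standard Gaussian vectors $z_j\in\mathbb R^k$. Here $\operatorname{tr}M_j^2\le w\operatorname{tr}M^2$, and $\sum_j\operatorname{tr}M_j^2=(1+o(1))\operatorname{tr}M^2$. Therefore $Ee^{i\operatorname{tr}MH}\to e^{-\operatorname{tr}M^2}$. Moreover, by concavity of the logarithm,

$$|Ee^{i\operatorname{tr}MH}|=\prod_j\det(1+4M_j^2)^{-1/4}\le\prod_j(1+4\operatorname{tr}M_j^2)^{-1/4}\le(1+4w\operatorname{tr}M^2)^{-1/(8w)}.$$

The last bound increases with $w$, and is integrable in $M$ for small $w$. By dominated convergence and Fourier inversion, the density of $H$ converges uniformly to a fixed centered Gaussian density. This holds along any sequence of admissible $(W,\theta)$, including $\theta=0$. Taking the Jacobian into account, we obtain

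$$\frac{f_\theta(1)}{f_0(1)}=(1+o(1))\prod_{a\le c}\sqrt{1-\theta_a\theta_c},\qquad\sup_Gf_\theta(G)\le2f_0(1).$$

The first relation and (12) at $G=1$ prove (10).

To prove (11), take $\theta_a=b_a$, $g_a=1$ if $b_a\le\theta_*$, and $\theta_a=\theta_*$, $g_a=b_a/\theta_*$ otherwise. The second relation, (12), (9) and the expression for $f_0$ give

$$\log S_k(b)\le CK^2\log N+\frac N2\sum_a\Big(g_a-1-\log g_a-\frac{(b_a-\theta_a)^2}2\Big).$$

Only the terms with $b_a>\theta_*$ contribute. With $y=(b_a-1)_+$ and $\epsilon_*=1-\theta_*$, such a term equals

$$\int_{\theta_*}^{b_a}\Big(\frac{\epsilon_*^2}{\theta_*}-\frac{(1-s)^2}s\Big)ds\le2\epsilon_*^2(\epsilon_*+y)-\frac{y^3}{3b_0}\le C\epsilon_*^3-\frac{y^3}{6b_0}.$$

Since $N\epsilon_*^3=K^6$, we get (11). ∎

## 4. The overlap distribution of a typical sample

**Theorem 1.** *(i) Let $\delta>0$. For any sequences $\beta\ge0$ and $q\in\mathcal Q_N$ with*

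$$\beta(1+|q|)\le1-N^{-1/3+\delta},\tag{13}$$

*we have*

$$P_J(q)\simeq\sqrt{1-\beta^2(1-q^2)}\;\,p_N(q)\,\frac{Z_N(\beta(1+q))\,Z_N(\beta(1-q))}{Z_N(\beta)^2}.\tag{14}$$

*The right side is $p_N(q)e^{tNq^2/2+o(N)}$, in probability.*

*(ii) Fix $0<\beta<1$ and $\eta>0$. There is $c>0$ such that, with probability tending to one, $P_J(q)\le p_N(q)e^{tNq^2/2-cN}$ for all $|q|\ge q_*+\eta$.*

At $q=\pm1$, formula (14) is an identity for every $N$. Part (ii) shows that a different regime begins at $q_*$.

To compute the second moment of $Y(q)$ we must describe two independent pairs of replicas. Take $q\ge0$ and put $p_1=(1+q)/2$, $p_2=(1-q)/2$, so that $b_a=2\beta p_a$. For a pair with overlap $q$ let

$$v_1=\frac{\sigma+\sigma'}2,\qquad v_2=\frac{\sigma-\sigma'}2,\qquad\text{so that}\qquad A=\frac{2\beta}N\big(v_1v_1^T+v_2v_2^T\big).$$

For a uniformly chosen pair, the supports of $v_1,v_2$ form a uniform partition of the sites into sets of sizes $Np_1,Np_2$, and the nonzero entries are independent signs.

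Let $\hat v_1,\hat v_2,\hat A$ come from a second, independent pair. Put $s_{ac}=v_a\cdot\hat v_c/N$ and $|s|^2=\sum s_{ac}^2$. Let $Nn_{ac}$ be the size of the intersection of the supports of $v_a$ and $\hat v_c$. There is a single number $d$ such that

$$n_{ac}=p_ap_c+(-1)^{a+c}d.$$

Given $d$, the four variables $Ns_{ac}$ are independent sums of $Nn_{ac}$ signs. We have $\frac N2\operatorname{tr}A\hat A=2tN|s|^2$.

**Lemma 2.** *If $b_1\le1$, the joint law of $(d,s)$ satisfies*

$$\operatorname{Prob}(d,s)\,e^{2tN|s|^2}\le(N+1)^2\exp\Big(-2Nd^2-\frac N2(1-b_1^2)|s|^2\Big).$$

*Proof.* We first show that, for $|s|\le n$ and $n_0>0$,

$$nI(s/n)\ge\frac{s^2}{2n_0}-\frac{3(n-n_0)_+^2}{4n_0}.\tag{15}$$

For $n\le n_0$ this follows from $I(x)\ge x^2/2$. For $n>n_0$, put $x=s/n$ and $y=n/n_0$. The claim becomes

$$\Big(\frac34-\frac{x^2}2\Big)y^2-\Big(\frac32-I(x)\Big)y+\frac34\ge0 .$$

Since $I\le\log2<3/2$, the discriminant is nonpositive as soon as $I(x)\ge\frac32\big(1-\sqrt{1-2x^2/3}\big)$. Both sides of this inequality are even and vanish at zero. Their derivatives are

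$$\sum_{k\ge0}\frac{x^{2k+1}}{2k+1}\qquad\text{and}\qquad\sum_{k\ge0}\binom{2k}k6^{-k}x^{2k+1}.$$

The sequence $(2k+1)\binom{2k}k6^{-k}$ starts at $1$, and its successive ratios are $(2k+3)/(3k+3)\le1$. This proves (15).

Next, give every site two independent labels, each with law $p=(p_1,p_2)$. The empirical table equals $(n_{ac})$ with probability at most $e^{-N\mathcal H}$, where $\mathcal H$ is the relative entropy of $(n_{ac})$ with respect to $p\otimes p$. By Pinsker's inequality, $\mathcal H\ge8d^2$. The law of $d$ is obtained by conditioning both margins to equal $p$, an event of probability at least $(N+1)^{-2}$. Using (1) for the signs, we get

$$\operatorname{Prob}(d,s)\le(N+1)^2\exp\Big(-8Nd^2-N\sum_{a,c}n_{ac}I(s_{ac}/n_{ac})\Big),$$

where empty cells are omitted.

Apply (15) with $n_0=p_1^2\ge1/4$. We have $n_{ac}-n_0\le(-1)^{a+c}d$, and the right side is positive for at most two cells. The sum over cells is therefore at least $|s|^2/(2p_1^2)-6d^2$. Since $2t=b_1^2/(2p_1^2)$ and $p_1\le1$, the lemma follows. ∎

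We also need the elementary bound on which [12] is based. If $\Sigma$ is a sum of $Nn$ independent signs and $0\le\alpha n<1$, then Gaussian linearization and $\cosh x\le e^{x^2/2}$ give

$$E\,e^{\alpha\Sigma^2/(2N)}\le(1-\alpha n)^{-1/2}.\tag{16}$$

**Lemma 3.** *Uniformly in $(\beta,q)$ satisfying (13), and uniformly on $\mathcal G$,*

$$E_0\Big(\frac{Y(q)}{S_2(b(q))}-1\Big)^2\to0 .$$

*Proof.* Since $E_0Y=S_2(b)$, we only need an upper bound on $E_0Y^2$. By (2),

$$E_0Y^2=\sum_{d,s}\operatorname{Prob}(d,s)\,e^{2tN|s|^2}\,S_4(\theta(s)),$$

where $\theta(s)\in[0,4]^4$ lists the eigenvalues of the Gram matrix

$$\begin{pmatrix}B&2\beta s\\2\beta s^T&B\end{pmatrix},\qquad B=\operatorname{diag}(b_1,b_2).$$

The sum has at most $(N+1)^5$ terms. By Lemma 2, (13) and (11), those with $d^2+|s|^2>N^{-2/3}$ contribute at most

$$(N+1)^7\exp(CK^6-N^\delta/2).$$

This is $o(S_2(b)^2)$, by (9) and (10).

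In the other terms, each entry of $\theta(s)$ is within $2N^{-1/3}$ of the corresponding entry of $(b_1,b_1,b_2,b_2)$. By (9) and (13), $\log T_4$ changes by $O(K^2N^{-\delta})$ between these two points. Hence

$$S_4(\theta(s))=(1+o(1))\,T_4(b_1,b_1,b_2,b_2)=(1+o(1))\,S_2(b)^2\prod_{a,c=1}^2\sqrt{1-b_ab_c}.$$

On the other hand, for $|d|\le N^{-1/3}$ we have $4tn_{ac}=b_ab_c+O(N^{-1/3})$. By (16), the mean of $e^{2tN|s|^2}$ given $d$ is at most

$$\prod_{a,c}(1-4tn_{ac})^{-1/2}=(1+o(1))\prod_{a,c}(1-b_ab_c)^{-1/2}.$$

The two products cancel, and $E_0Y^2\le(1+o(1))S_2(b)^2$. ∎

*Proof of Theorem 1.* The variable $X(\theta)$ is equal to $Y(1)$ at inverse temperature $\theta/2$. So Lemmas 3 and 1 give

$$X(\theta)\simeq T_1(\theta)\qquad\text{for }0\le\theta\le1-N^{-1/3+\delta}.\tag{17}$$

Under (13) they also give

$$Y(q)\simeq T_2(b_1,b_2)=\sqrt{1-b_1b_2}\;T_1(b_1)T_1(b_2)\simeq\sqrt{1-b_1b_2}\;X(b_1)X(b_2).$$

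Inserting this in (4) and using (3), we obtain (14). The statement on the exponential order follows from (9).

For $|q|\ge q_*+\eta$, (11) gives $E[Y(q);\mathcal G]\le e^{-cN}$. Part (ii) follows from Markov's inequality and a union bound over $q$, since $\log X(\beta)=o(N)$ in probability. ∎

## 5. Quadratic coupling at fixed temperature

Let $m$ be the spontaneous magnetization of the Curie–Weiss model, that is, the largest solution of $m=\tanh((t+\lambda)m)$. As long as $m<q_*$, the coupled partition function splits into that of a ferromagnet and those of two uncoupled spin glasses.

**Theorem 2.** *Fix $\beta>0$ and $\lambda\ge0$. If $\beta(1+m)<1$, then*

$$\sum_q|\tilde P_J(q)-P^{CW}_{t+\lambda}(q)|\to0$$

*in probability, and*

$$\tilde Z_N\simeq\sqrt{1-t(1-m^2)}\;e^{-tNm^2/2}\;Z_N^{CW}(t+\lambda)\;Z_N(\beta(1+m))\,Z_N(\beta(1-m)).\tag{18}$$

*If $\beta(1+m)>1$, there is $c>0$ such that $\tilde Z_N\le e^{-cN}E\tilde Z_N$ with probability tending to one.*

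The first region contains the triangle of [12], the line $t+\lambda=1$ except for its endpoint $t=1$, and all values of $\lambda$ when $t\le1/4$.

*Proof.* The function $\phi(q)=(t+\lambda)q^2/2-I(q)$ satisfies $\phi(m)-\phi(q)\ge c(|q|-m)^4$. By (1), for any $y>0$,

$$P^{CW}_{t+\lambda}\big(\,\big||q|-m\big|>y\big)\le CN^2e^{-cNy^4}.\tag{19}$$

Suppose that $\beta(1+m)<1$. On $\mathcal G$, by (9) and (10), we have $S_2(b(q))/S_2(b(m))\to1$ uniformly for $\big||q|-m\big|\le N^{-1/5}$. For all other $q$ this ratio is at most $e^{CK^6}$, by (11), and these values are negligible by (19). With Lemma 3 we conclude that

$$E_0\sum_qP^{CW}_{t+\lambda}(q)\,\Big|\frac{Y(q)}{S_2(b(m))}-1\Big|\to0$$

uniformly on $\mathcal G$. By (4) this proves the convergence in total variation. Formula (18) follows from (5), (10), (17) and (3).

Suppose now that $\beta(1+m)>1$. On $\mathcal G$, (11) gives $S_2(b(q))\le e^{-cN}$ in a fixed neighbourhood of $\pm m$. Elsewhere $S_2\le e^{CK^6}$, and (19) applies. Thus $E_0\sum_qP^{CW}_{t+\lambda}(q)Y(q)\le e^{-cN}$ on $\mathcal G$. Since $\tilde Z_N$ is independent of $\operatorname{tr}W$, which has variance $2$, formula (5) gives

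$$\tilde Z_N/E\tilde Z_N=e^{t-\beta\operatorname{tr}W}\sum_qP^{CW}_{t+\lambda}(q)Y(q).$$

Markov's inequality concludes the proof. ∎

## 6. Fluctuations of the overlap on the critical line

We now put $\lambda=1-t$ and allow $t\to1$. Let $\mathcal B$ be a standard Brownian motion, and define the Gaussian process

$$V(x)=\int_0^\infty\sqrt{\frac2u}\;e^{-u}(\cosh ux-1)\,d\mathcal B(u),\qquad-1<x<1 .$$

It is even, has continuous paths, vanishes at zero, and has covariance

$$EV(x)V(y)=\frac12\log\frac{(1-x^2/4)^2(1-y^2/4)^2}{\big(1-(x+y)^2/4\big)\big(1-(x-y)^2/4\big)}.$$

For $\gamma\ge0$ put

$$\Psi_\gamma(x)=(1-x^2)^{1/4}\exp\Big(V(x)-\frac{\gamma^4x^4}{12}\Big)\quad\text{for }|x|<1,$$

and $\Psi_\gamma(x)=0$ otherwise. Since $E\Psi_0(x)=1-x^2/4$ on $(-1,1)$, the function $\Psi_\gamma$ is almost surely integrable.

**Theorem 3.** *Let $t+\lambda=1$ and $0<\beta\le1-N^{-1/3+\delta}$, for some $\delta>0$.*

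*(i) Suppose that $N^{1/4}q_*\to\infty$. Then $\sum_q|\tilde P_J(q)-P_1^{CW}(q)|\to0$ in probability. In particular, the law of $N^{1/4}q_{12}$ under $\tilde P_J$ converges in probability to the law with density proportional to $e^{-x^4/12}$. Moreover,*

$$\frac{\tilde Z_N}{Z_N(\beta)^2}\simeq N^{1/4}\sqrt{\frac{1-t}{2\pi}}\int_{\mathbb R}e^{-x^4/12}\,dx .$$

*(ii) Suppose that $N^{1/4}q_*\to\gamma\in[0,\infty)$. Then the law of $q_{12}/q_*$ under $\tilde P_J$ converges in distribution, for the weak topology, to the random probability measure with density $\Psi_\gamma/\int\Psi_\gamma$. Jointly with this,*

$$\sqrt{\frac\pi{Nq_*^3}}\;\frac{\tilde Z_N}{Z_N(\beta)^2}\ \xrightarrow{\ d\ }\ \int_{-1}^1\Psi_\gamma(x)\,dx .$$

The limit measure in (ii) is not deterministic, since it determines $V$. For $\gamma=0$ it is the same on all scales $N^{-1/3+\delta}\le1-\beta\ll N^{-1/4}$.

Put $\epsilon=1-\beta$, and normalize the random potential by

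$$\Lambda(q)=\frac{Y(q)}{S_2(\beta,\beta)},\qquad\bar\Lambda(q)=\frac{S_2(b(q))}{S_2(\beta,\beta)}=E_0\Lambda(q).$$

The function $\bar\Lambda$ is defined for all $q\in[-1,1]$. We need two lemmas. The first prevents mass from accumulating near $\pm q_*$, where Theorem 1 does not apply.

**Lemma 4.** *If $\epsilon\ge N^{-1/3+\delta}$, then $E[\bar\Lambda(q);\mathcal G]\le C$ for all $q\in[-1,1]$.*

*Proof.* Write $D_W$ for $D(\beta)$, to show its dependence on the matrix. By (10),

$$S_2(\beta,\beta)\,D_W=(1+o(1))(1-t)^{3/2}\qquad\text{on }\mathcal G(K).\tag{20}$$

So we must show that $E[S_2(b(q))D_W;\mathcal G]\le C(1-t)^{3/2}$.

Let $U$ be an independent Haar distributed $N\times2$ matrix. Put $B=\operatorname{diag}(b(q))$, $W'=W+UBU^T$ and $Q_\theta=U^TR_\theta U$. By (2), for $\ell\le K$,

$$E[S_2(b(q))D_W;\,W\in\mathcal G(\ell)]=E[D_{W'};\,W'\in\mathcal G(\ell)].\tag{21}$$

If $R_\theta>0$, then $1+\theta^2-\theta W'>0$ is equivalent to $1-\theta B^{1/2}Q_\theta B^{1/2}>0$. Also,

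$$D_{W'}=D_W\det\big(1-\beta B^{1/2}Q_\beta B^{1/2}\big).\tag{22}$$

Given $W$, the matrix $Q_\theta$ has mean $N^{-1}\operatorname{tr}R_\theta$ times the identity, and its entries have variance at most $CN^{-2}\operatorname{tr}R_\theta^2$. By (6) and (7),

$$E_U\|Q_\theta-1\|^2\le CN^{-2/3}=o(\epsilon^2)\qquad\text{if }W\in\mathcal G(L+2),\ \ \theta\le1-LN^{-1/3}.\tag{23}$$

Let $\mathcal M=E[D_W;\,W\in\mathcal G(L+2)]$. If $W'\in\mathcal G(L)$, then $W\in\mathcal G(L+2)$ by interlacing, and the $2\times2$ matrix in (22) is positive. Its determinant is at most the square of half its trace. Since $\beta\operatorname{tr}B=2t$, it is at most $(1-t+\|Q_\beta-1\|)^2$. By (21) and (23),

$$E[S_2(b(q))D_W;\mathcal G]\le2(1-t)^2\mathcal M.\tag{24}$$

To bound $\mathcal M$, we use the same identities in the opposite direction, with $q=0$. Let $W\in\mathcal G(L+2)$ and $\theta=1-LN^{-1/3}$. By (23), with probability at least $1/2$ over $U$, both $Q_\beta$ and $Q_\theta$ are within $\epsilon/2$ of the identity.

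In that case $D_{W'}\ge(1-t)^2D_W/4$ by (22). Also $\theta\beta Q_\theta<1$, so the spectrum of $W'$ lies below $\theta+1/\theta\le2+KN^{-2/3}$. By interlacing, $W'\in\mathcal G(K)$. Using (21) and (20), we get

$$\tfrac18(1-t)^2\mathcal M\le E[S_2(\beta,\beta)D_W;\,W\in\mathcal G(K)]\le2(1-t)^{3/2}.$$

Together with (24), this proves the lemma. ∎

The second lemma identifies the potential between $-q_*$ and $q_*$. Its proof is the loop equation argument for linear statistics [16], applied just outside the edge of the spectrum.

**Lemma 5.** *If $N^{-1/3+\delta}\le\epsilon\le N^{-1/5}$, the process $x\mapsto\bar\Lambda(q_*x)$ converges in distribution to $\Psi_0$, for the topology of locally uniform convergence on $(-1,1)$.*

*Proof.* Let $s$ range over a compact interval in $(0,\infty)$ containing $1$. Put $\theta=1-\epsilon s$ and

$$\chi(s)=\frac{\epsilon(1-\theta^2)}{2\theta}\,\Delta(\theta)-\frac1{4s}.$$

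On $\mathcal G$ we have $|\chi|\le CK$, by (7). The entries of $b(q_*x)$ are $1-\epsilon(1\mp x)$. So (10) and (8) give, on $\mathcal G$ and locally uniformly in $x$,

$$\log\bar\Lambda(q_*x)=\frac14\log(1-x^2)-\int_1^{1-x}\chi-\int_1^{1+x}\chi+o(1).\tag{25}$$

For a function $F(W)$, let $\nabla F$ be the symmetric matrix such that $dF=\operatorname{tr}(\nabla F\,dW)$. Suppose that $F$ is bounded and Lipschitz, and vanishes unless the top eigenvalue is at most $2+2LN^{-2/3}$. Gaussian integration by parts gives

$$E[F\operatorname{tr}WR_\theta]=\frac\theta NE\big[F\big((\operatorname{tr}R_\theta)^2+\operatorname{tr}R_\theta^2\big)\big]+\frac2NE\operatorname{tr}(R_\theta\nabla F).$$

Since $\theta WR_\theta=(1+\theta^2)R_\theta-1$, this can be rewritten as

$$E[\chi(s)F]=E\Big[\Big(\frac{\epsilon\theta}{2N}\big(\Delta(\theta)^2+\operatorname{tr}R_\theta^2\big)-\frac1{4s}\Big)F\Big]+\frac\epsilon NE\operatorname{tr}(R_\theta\nabla F).\tag{26}$$

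On $\mathcal G$, by (6) and (7), the factor multiplying $F$ on the right is $O(\epsilon+K^2/(N\epsilon^3))=O(N^{-\delta})$. With $\theta'=1-\epsilon s'$ we have $\nabla\chi(s')=\frac\epsilon2(1-\theta'^2)R_{\theta'}^2$. The same estimates then give

$$\frac\epsilon N\operatorname{tr}\big(R_\theta\nabla\chi(s')\big)=\frac1{2(s+s')^2}+O(N^{-\delta}).\tag{27}$$

Let $\varphi$ be the function of the top eigenvalue that equals $1$ below $2+LN^{-2/3}$, equals $0$ above $2+2LN^{-2/3}$, and is linear in between. We apply (26) to

$$F=\varphi\,\chi(s)\qquad\text{and}\qquad F=\varphi\,e^{iu\zeta},\quad\zeta=\int g(s')\chi(s')\,ds',$$

where $g$ is a bounded function on our interval. On the support of $\varphi$ all integrands are bounded by a power of $N$. By rigidity, we may therefore restrict the expectations to $\mathcal G$, with an error $o(1)$. There $\varphi=1$, and $\nabla\varphi=0$ almost everywhere.

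The first choice of $F$ gives $E[\chi(s)^2;\mathcal G]\le C$, uniformly in $s$. Hence the processes $s\mapsto\int_1^s\chi$ are tight for uniform convergence.

The second choice shows that $h(u)=E[e^{iu\zeta};\mathcal G]$ satisfies $h'(u)=-uv\,h(u)+o(1)$, locally uniformly in $u$, where

$$v=\iint\frac{g(s)g(s')}{2(s+s')^2}\,ds\,ds'=\int_0^\infty\frac u2\Big(\int g(s)e^{-su}ds\Big)^2du .$$

So $\zeta$ is asymptotically centered Gaussian with variance $v$. Taking step functions for $g$, we conclude that

$$-\int_1^s\chi\ \xrightarrow{\ d\ }\ \int_0^\infty\frac{e^{-su}-e^{-u}}{\sqrt{2u}}\,d\mathcal B(u)$$

as processes in $s$. The sum of the values of the limit at $1-x$ and $1+x$ is $V(x)$, and (25) concludes the proof. ∎

*Proof of Theorem 3.* We use the preceding results with $\delta/2$ in place of $\delta$. Fix $0<\eta<1$. All $|q|\le(1-\eta)q_*$ then satisfy (13), because $1-\beta(1+|q|)\ge\eta\epsilon$. By Lemmas 3 and 4,

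$$\sup_{|q|\le(1-\eta)q_*}E\big[|\Lambda(q)-\bar\Lambda(q)|;\mathcal G\big]\to0,\qquad\sup_qE[\Lambda(q);\mathcal G]\le C.\tag{28}$$

Put $w(q)=p_N(q)e^{Nq^2/2}$, so that $\tilde P_J\propto w\Lambda$. By (4), (10) and (17),

$$\frac{\tilde Z_N}{Z_N(\beta)^2}=\frac{S_2(\beta,\beta)}{X(\beta)^2}\sum_qw(q)\Lambda(q)\simeq\sqrt{1-t}\,\sum_qw(q)\Lambda(q).\tag{29}$$

We have $w\le1$ by (1). For fixed $M$, Stirling's formula gives

$$w(q)=(1+o(1))\sqrt{\frac2{\pi N}}\,e^{-Nq^4/12}\qquad\text{uniformly in }|q|\le MN^{-1/4}.\tag{30}$$

Consider case (i). Under $P_1^{CW}$, the law of $N^{1/4}q$ converges to the law with density proportional to $e^{-x^4/12}$; see [9]. In particular it is tight. With (30), this gives $Z_N^{CW}(1)\sim N^{1/4}(2\pi)^{-1/2}\int e^{-x^4/12}dx$.

We claim that $\bar\Lambda\to1$ in probability, uniformly on $|q|\le MN^{-1/4}$. Along subsequences with $\epsilon\ge N^{-1/5}$, this follows from (9) and (10). Along subsequences with $\epsilon\le N^{-1/5}$, it follows from Lemma 5, because $q/q_*\to0$ and $\Psi_0(0)=1$.

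Use the first estimate in (28) for $|q|\le MN^{-1/4}$, and the second one for the other values of $q$. Letting $N\to\infty$ and then $M\to\infty$, we find that $\sum_qP_1^{CW}(q)|\Lambda(q)-1|\to0$ in probability. With (29), this proves (i).

In case (ii), let $c_N=q_*\sqrt{N/(2\pi)}$, and let $\nu_N$ be the random measure with mass $w(q)\Lambda(q)/c_N$ at each point $x=q/q_*$. These points have spacing $2/(Nq_*)\to0$. By (30), uniformly in $|x|\le2$,

$$\frac{w(q)}{c_N}=(1+o(1))\,\frac2{Nq_*}\,e^{-\gamma^4x^4/12}.$$

We divide the line into three parts.

- On $|x|\le1-\eta$, the measure $\nu_N$ converges in distribution to $\Psi_\gamma(x)\,dx$, by (28) and Lemma 5.
- On $1-\eta<|x|<1+\eta$, its mass has expectation at most $C\eta$ on the event $\mathcal G$, by (28).
- On $|x|\ge1+\eta$, one entry of $b(q)$ is at least $1+\eta\epsilon$. By (9), (10) and (11), on $\mathcal G$ we have $\bar\Lambda(q)\le\exp(CK^6-c\eta^3N\epsilon^3)$. This decays faster than any power of $N$, so the mass of this part tends to zero in probability.

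Letting $\eta\to0$, we see that $\nu_N$ converges in distribution to $\Psi_\gamma(x)\,dx$, as a finite measure. The limit has positive mass, so we may normalize. The statement on $\tilde Z_N$ follows from (29), since $c_N\sqrt{1-t}\sim\sqrt{Nq_*^3/\pi}$. ∎

## 7. The averaged overlap distribution

In [3] the question is raised whether $EP_J(q)$ and the typical value of $P_J(q)$ have the same exponential rate, and equality is regarded as the natural expectation. The threshold $q_*$, however, is a property of typical samples only.

**Theorem 4.** *Fix $0<\beta<1$. Uniformly in $q\in\mathcal Q_N$,*

$$EP_J(q)=p_N(q)\,e^{tNq^2/2}\left[\frac{\big((1-t)^2-t^2q^2\big)_+}{(1-t)^{3/2}}+o(1)\right].$$

By Theorem 1(ii), if $|q|$ converges to a point of the interval $(1/\beta-1,\,1/\beta^2-1)$, the average is exponentially larger than the typical value. Such values of $q$ exist for every $1/2<\beta<1$.

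*Proof.* We use three known facts, valid for fixed $\beta<1$.

- $E\Omega_J(q_{12}^2)\to0$; see [12].
- $\log(Z_N/EZ_N)$ converges to a Gaussian variable with variance $v_0=-\frac12(\log(1-t)+t)$ and mean $-v_0/2$; see [1].
- $\operatorname{Prob}(Z_N\le e^{-y}EZ_N)\le Ce^{-y^2/C}$ for all $y>0$; see [22, Section 11.2].

By (3), $X=X(\beta)$ is $Z_N/EZ_N$ times an independent lognormal factor, of mean one and logarithmic variance $t/2$. Hence $X^{-2}$ is uniformly integrable, and

$$EX^{-2}\to e^{3(v_0+t/2)}=(1-t)^{-3/2}.$$

It suffices to treat a convergent sequence $q\ge0$. Take $v_1,v_2$ as in Section 4, independent of $W$, and put $y_a(\tau)=v_a\cdot\tau/\sqrt N$ for a spin configuration $\tau$. By (4) and (2),

$$EP_J(q)=p_N(q)\,e^{tNq^2/2}\,E[X^{-2}\Gamma^{-2}],\qquad\Gamma=\omega_J\big(e^{t(y_1^2+y_2^2)}\big)\ge1 .$$

We find the limit of $\Gamma$ by the usual argument for random projections [6]. Let $\tau,\tau'$ be two replicas from $\omega_J$. Given these and the supports of $v_1,v_2$, the vector $(y(\tau),y(\tau'))$ is a sum of independent centered terms of size $O(N^{-1/2})$. Components with different indices $a$ are independent, and $y_a$ has variance $p_a$. The covariance of $y_a(\tau)$ and $y_a(\tau')$ is

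$$\frac1N\sum_{i\in\operatorname{supp}v_a}\tau_i\tau_i'.$$

Over the random partition, this has mean $p_a\,\tau\cdot\tau'/N$ and variance $O(1/N)$. So it tends to zero in probability.

By the central limit theorem, for bounded continuous $f$, the first two moments of $\omega_J(f(y))$ converge to those of a constant. This constant is the mean of $f$ for independent centered Gaussians with variances $\lim p_1$ and $\lim p_2$. Truncating the exponential, we see that $\Gamma$ is asymptotically at least

$$\Gamma_\infty=\lim\prod_a(1-2tp_a)_+^{-1/2}=\lim\big((1-t)^2-t^2q^2\big)_+^{-1/2}\in[1,\infty],$$

in probability. If $\Gamma_\infty<\infty$, then (16) gives $\limsup E\Gamma\le\Gamma_\infty$. In both cases it follows that $\Gamma\to\Gamma_\infty$ in probability.

Since $\Gamma^{-2}\le1$ and $X^{-2}$ is uniformly integrable, $E[X^{-2}\Gamma^{-2}]\to(1-t)^{-3/2}\Gamma_\infty^{-2}$. ∎

## 8. Conclusions and outlook

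In zero field, the relation with the Curie–Weiss model noticed in [12] extends to the whole law of the overlap, on the critical line and in the region $\beta(1+m)<1$. Along the critical line it breaks down at distance $N^{-1/4}$ from the spin glass transition, where the ferromagnetic fluctuations reach $\pm q_*$.

Our estimates stop at distance $N^{-1/3+\delta}$ from the transition. We expect Theorems 1(i) and 3 to hold as soon as this distance is much larger than $N^{-1/3}$, but we have not proved it. We have also not treated the boundary $\beta(1+m)=1$, and we have proved (14) along each given sequence $q$, rather than for all $q$ simultaneously. It would be interesting to find the analogue of (14) in an external field, where the rotation invariance used here is lost.
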